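# Matrix-Vector Methods for Gaussian Linear Programs: Optimal Average-Case Bounds for Approximation and for Predicting the Basis

Claude

*Autonomous unpublished manuscript*

We ask how much work every algorithm must spend on an average linear program. Work is counted in rounds, each consisting of one product with the constraint matrix and one with its transpose. All other computation is free. The programs come from the Gaussian case of Borgwardt's rotation-symmetry model, with $n$ variables and $m=\alpha n$ constraints, where $\alpha>2$ is fixed and $n$ is large. For small $\varepsilon\ge n^{-1/15}$ we prove that $\log^*n+\Theta(\varepsilon^{-1/3})$ rounds are necessary and sufficient for finding, with high probability, a feasible point within $\varepsilon$ of the optimum. For small $\varepsilon\ge n^{-1/40}$, approximating the point of the central path with duality gap $\varepsilon$ takes $\Omega(\varepsilon^{-1/2})$ rounds. So the logarithmic barrier method is not optimal in this measure, however its Newton systems are solved. Finally, for $k\le n^{1/100}$ we determine the fraction of the optimal basis that the best method still misses after $k$ rounds. For large $k$ it is $(3/\sqrt2+o(1))/k$, whatever the value of $\alpha$.

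*Key Words:* Linear Programming, Interior Point Methods, Probabilistic Analysis, Information-Based Complexity

## 1. PREFACE

Probabilistic analyses of linear programming usually treat one algorithm at a time. Borgwardt [6] analyzed the simplex method under the rotation-symmetry model. Huhn and Borgwardt [12] used the spherical case of that model for an interior-point method and a termination procedure. For $m\gg n$ they obtained average bounds of $O(m\sqrt n)$ iterations in phase I and $O(\sqrt m\ln m)$ in phase II. Under Todd's model there are bounds for interior-point methods [2] and for a first-order method [23], both polynomial in the dimensions.

Huhn and Borgwardt name two further goals. One is a fair comparison of different methods under one model. The other is an analysis of the progress in a single step that respects the dependence between successive steps.

A comparison needs a common unit of cost, and it needs a benchmark that no method can beat. Our unit is the *round*: one product with $A^T$ and one with $A$. A pivot step reads one row and performs one ratio test, which is one round. So is an iteration of a first-order method, or of conjugate gradients applied to a Newton system. In this unit, and for Gaussian data, we find the benchmark. We do so by bounding the progress that any method can make in one round, given everything it has done before.

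Matching bounds in this unit are known for linear systems [9] and, in the worst case, for matrix games. There the deterministic complexity is $\varepsilon^{-2/3}$ up to logarithms, in a different normalization [13, 14]. Random matrices have served as hard instances for regression [7]. Celentano, Montanari and Wu [8, 16] showed that approximate message passing is optimal for certain estimation problems, among first-order methods with Lipschitz updates and a fixed number of iterations. Our lower bounds allow arbitrary updates and a number of rounds that grows with $n$. We know of no earlier matching bounds for an average linear program.

Several tools are borrowed.

- The conditioning argument is that of Bolthausen [5] and of Bayati and Montanari [4].
- Building a solution from orthogonal increments driven by a Brownian martingale is the idea of incremental message passing [10, 15, 17].
- The limit of the optimal value was computed by Stojnic [19], using Gordon's inequality [11].
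- The repair of a few violated constraints is related to [1, 3].

Section 2 presents an algorithm. Section 3 proves lower bounds for all methods and for the barrier method, and Section 4 treats termination.

All results assume Gaussian data, large $n$, and $m/n$ in a fixed compact subset of $(2,\infty)$. Under these assumptions we prove the following.

- For $n^{-1/15}\le\varepsilon\le\varepsilon_0$, the number of rounds needed for a feasible $\varepsilon$-optimal point lies between $\log^*n+c\varepsilon^{-1/3}$ and $\log^*n+C\varepsilon^{-1/3}$ (Theorems 2.2 and 3.1).
- For $n^{-1/40}\le\varepsilon\le\varepsilon_0$, an approximate center with duality gap $\varepsilon$ costs more than $c\varepsilon^{-1/2}$ rounds (Theorem 3.2).
- For $k\le n^{1/100}$, the best guess of the optimal basis after $k$ rounds misses a fraction $\beta_k+O(n^{-1/90})$ of it. The numbers $\beta_k$ are explicit, and $k\beta_k\to3/\sqrt2$ (Theorem 4.1).

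The cube root arises as follows. Suppose that the solution is known up to a distance $r$. Then about $rn$ constraints are undecided, and one round reduces $r$ by only about $r^2$. Settling these constraints on the safe side costs about $r^3$ in the objective.

## 2. AN OPTIMAL METHOD

### 2.1. Mathematical Introduction

#### 2.1.1. Basic Notations and the Cost Model

We consider

$$\text{maximize } v^Tx\quad\text{subject to}\quad Ax\le e. \tag{P}$$

The $m\times n$ matrix $A$ has independent standard normal entries, and $e$ is the vector of ones. The unit vector $v$ is independent of $A$, and we treat it as fixed. We write $s(x)=e-Ax$ for the slack.

The ratio $\alpha=m/n$ lies in a fixed interval $[\alpha_1,\alpha_2]\subset(2,\infty)$. The positive constants $c,C,\delta_0,\varepsilon_0$ depend only on this interval, and $c,C$ may change from line to line. Throughout, $n$ is large, and

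$$\xi:=n^{-1/3}.$$

*With high probability* (whp) means outside an event of probability $O(n^{-2})$. The feasible region is bounded whp [22]. In that case the optimal vertex $x_{opt}$ is almost surely unique and has exactly $n$ active constraints. They form the optimal basis $B_{opt}$. An *$\varepsilon$-solution* is a feasible $x$ with $v^Tx\ge v^Tx_{opt}-\varepsilon$.

We denote a standard normal variable by $N$ and its distribution function by $\Phi$. The number $\log^*t$ counts how often $\ln$ must be applied to $t$ to reach a value at most 1. A variable $Z$ is *sub-Gaussian with constant $\Lambda$* if $P(|Z|>\Lambda t)\le2e^{-t^2}$ for all $t>0$. We use Gaussian concentration and the inequalities of Hoeffding and Bernstein as in [21].

DEFINITION 2.1. A *method with $k$ rounds* is given $v$ and $Av$. In each round it chooses a vector $q$ and receives $A^Tq$, and then chooses a vector $p$ and receives $Ap$. Its choices and its output are arbitrary measurable functions of the earlier answers and of independent random numbers.

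#### 2.1.2. Scalar Functions and the Optimal Value

Define $\theta>0$ by $\alpha\Phi(-\theta)=1$, and put

$$F(T):=T-\alpha E(\sqrt TN-1)_+^2 .$$

Then $F'(T)=1-\alpha\Phi(-T^{-1/2})$ and $F''<0$. Also $F(0)=0$, and $F(T)/T\to1-\alpha/2<0$ as $T\to\infty$. So $F$ has its maximum at $T_*:=\theta^{-2}$. We set

$$z_*:=\sqrt{F(T_*)},\qquad \tau_{max}:=T_*-z_*^2/4 .$$

Let $W$ be a Brownian motion on $[0,T_*]$. We index it by the remaining time: $G(\tau):=W(T_*-\tau)$ and $G:=G(0)$. The $\sigma$-field $\mathcal F_\tau$ is generated by $W$ up to time $T_*-\tau$. For a square integrable function $Y$ of $W$ let

$$V_Y(\tau):=\alpha E\operatorname{Var}(Y\mid\mathcal F_\tau).$$

If $Y=f(G-1)$ with $f$ Lipschitz, Itô's formula gives

$$V_Y'(\tau)=\alpha E[\varphi^2],\qquad\text{where }\varphi=E[f'(G-1)\mid\mathcal F_\tau]. \tag{1}$$

We write $Y_0:=(G-1)_+$ and $V:=V_{Y_0}$.

LEMMA 2.1. *Let $0\le\tau\le\tau_{max}$.*

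1. $\max\{1/\alpha,\,1-C\sqrt\tau\}\le V'(\tau)\le1-c\sqrt\tau$.
2. *As $\tau\to0$ we have $\tau-V(\tau)\sim\frac23\kappa\tau^{3/2}$, where $\kappa=\alpha\theta\Phi'(\theta)/\sqrt\pi$.*
3. *If $T_*$ is replaced by $T$ with $|T-T_*|\le z_*^2/8$, then $V(\tau)$ changes by at most $C|T-T_*|$.*

*Proof.* In (1) we have $\varphi=\Phi((G(\tau)-1)/\sqrt\tau)$ and $\alpha E\varphi=1$. Hence $V'\ge1/\alpha$. Let $\rho$ be the density of $G(\tau)$, a variable with variance at least $z_*^2/4$. Then

$$1-V'(\tau)=\alpha E[\varphi(1-\varphi)]=\alpha\sqrt\tau\int\rho(1+\sqrt\tau\,t)\,\Phi(t)\Phi(-t)\,dt .$$

Since $\int\Phi(t)\Phi(-t)\,dt=1/\sqrt\pi$, parts 1 and 2 follow. Part 3 follows from (1), because $\rho$ changes by at most $C|T-T_*|$ in $L^1$. ∎

We need Gordon's inequality [11] in the form of [20, Theorem 3]. Let $\Gamma$ be a standard Gaussian matrix, let $g,h$ be independent standard Gaussian vectors, and let $\psi$ be continuous. For $w,y$ ranging over compact sets and every real $t$,

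$$P\Big(\min_w\max_y\,[y^T\Gamma w+\psi(w,y)]<t\Big)\le2P\Big(\min_w\max_y\,[\|w\|g^Ty+\|y\|h^Tw+\psi(w,y)]\le t\Big).$$

LEMMA 2.2. *Whp $\|A\|\le C\sqrt n$, and every feasible $x$ with $v^Tx\ge z_*/2$ satisfies*

$$(v^Tx)^2+c\,(\|x\|^2-T_*)^2\le z_*^2+\xi .$$

*Proof.* The bound on $\|A\|$ is standard. Fix $a\in[0,1]$ and $t\in[0,2/z_*]$. Let $w$ range over the vectors orthogonal to $v$ with norm $\sqrt{1-a^2}$. Let $y$ range over the nonnegative vectors of norm at most 1.

Condition on $Av$ and apply Gordon's inequality with $\psi=y^T(aAv-te)$. The auxiliary min-max is at least $\|(g'-te)_+\|-\sqrt{1-a^2}\,\|h\|$, where $g'=aAv+\sqrt{1-a^2}\,g$ is standard Gaussian. By Gaussian concentration,

$$\min_w\|(A(av+w)-te)_+\|\ge\big(mE(N-t)_+^2\big)^{1/2}-\sqrt{n(1-a^2)}-C\ln n,$$

except with probability $Ce^{-c\ln^2n}$. A grid of mesh $1/n$ in $(\arccos a,t)$ extends this to all $a$ and $t$.

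Now let $x$ be as in the lemma and $T=\|x\|^2$. Take $av+w=x/\sqrt T$ and $t=1/\sqrt T$. The left side vanishes, and rearranging gives

$$(v^Tx)^2\le F(T)+CTn^{-1/2}\ln n .$$

This forces $T\le C$. The claim now follows from $F''<0$. ∎

#### 2.1.3. The Dependence Between Rounds

By Gram–Schmidt orthogonalization we may assume that a method asks for

$$Ap_0,\ A^Tq_0,\ Ap_1,\ \ldots,\ A^Tq_{k-1},\ Ap_k,$$

where $p_0=v$, the $p_t$ are orthonormal, and the $q_t$ are orthonormal. A redundant question is replaced by an arbitrary new one.

Let $P_t$ project onto the span of $p_0,\dots,p_t$. Let $Q_t$ project onto the span of $q_0,\dots,q_{t-1}$, so that $Q_0=0$. With fresh standard Gaussian vectors $\tilde g_t,\tilde h_t$ define

$$g_t:=(I-Q_t)Ap_t+Q_t\tilde g_t,\qquad h_t:=(I-P_t)A^Tq_t+P_t\tilde h_t . \tag{2}$$

LEMMA 2.3 (compare [4, 5]). *Each of $g_0,h_0,g_1,h_1,\dots$ is standard Gaussian and independent of everything that precedes it, including the question that produces it. Moreover,*

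$$Ap_t=(I-Q_t)g_t+\sum_{j<t}(h_j^Tp_t)\,q_j . \tag{3}$$

*Proof.* Let $P,Q$ project onto the spans of the questions answered so far. We claim that, given the past, $(I-Q)A(I-P)$ is a standard Gaussian matrix between the two orthogonal complements. Apart from known terms, the next answer is one column or one row of this matrix, in an orthonormal basis determined by the past. That column or row is standard Gaussian and independent of the remaining block. This proves the claim by induction, and (2) only supplies the missing Gaussian coordinates.

For $j<t$ we have $q_j^TAp_t=p_t^T(I-P_j)A^Tq_j=h_j^Tp_t$, which gives (3). ∎

### 2.2. Algorithm and Complexity Analysis

The algorithm makes each entry of $Ax$ imitate the variable $G-Y$, for a prescribed $Y$.

DEFINITION 2.2. A *target* is a function $Y\ge G-1$ of $W$ that is sub-Gaussian with constant $C$ and satisfies

$$z_Y^2:=T_*-\alpha EY^2\ge z_*^2/4,\qquad \frac{\tau}{4\alpha}\le V_Y(\tau)\le\tau-c\tau^{3/2}\quad(0\le\tau\le\tau_{max}).$$

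By Lemma 2.1, $Y_0$ is a target with $z_{Y_0}=z_*$.

Fix a target $Y$ and a tolerance $\delta$ with $n^{-0.07}\le\delta\le\delta_0$. We define coefficients $\gamma_t$, independent standard normal variables $N_t$, and corrections $d_j$, in two stages.

*Main stage.* Let $\tau_0:=\alpha EY^2$ and $\tau_{j+1}:=V_Y(\tau_j)$. Let $J$ be the first index with $\tau_J\le\delta^2$. Since $\tau_{j+1}^{-1/2}\ge\tau_j^{-1/2}+c$, we have $J\le C/\delta$. Put

$$\gamma_0:=z_Y,\qquad\gamma_j^2:=\tau_{j-1}-\tau_j\quad(1\le j\le J+1).$$

For $j\le J$, define $N_j$ and $d_j$ by

$$\sum_{t\le j}\gamma_tN_t=G(\tau_j),\qquad\sum_{t\le j}d_t=E[Y\mid\mathcal F_{\tau_j}].$$

Then $d_j$ is a function of $N_0,\dots,N_j$ and of an independent family $\omega$ of Brownian bridges, which fill in the path. The $d_j$ are orthogonal, and

$$\alpha Ed_j^2=\gamma_{j+1}^2 . \tag{4}$$

Indeed, the left side is $\alpha EY^2-V_Y(\tau_0)$ for $j=0$, and it is $V_Y(\tau_{j-1})-V_Y(\tau_j)$ for $j\ge1$.

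*Repair stage.* Choose a constant $\bar b>1$ such that

$$\big(\alpha E[N^2;|N|>b]\big)^{1/2}e^b\le b/2\qquad\text{for all }b\ge\bar b .$$

Choose $b_1,\dots,b_{K+1}$ with $b_{i+1}=e^{b_i}$, $b_{K+1}=\ln n$ and $\bar b\le b_1<e^{\bar b}$. Then $K+1\le\log^*n$. Put $k:=J+K+1$, and let $N_{J+1},\dots,N_k$ be new standard normal variables. For $j=J+i$ with $1\le i\le K$ set

$$d_j:=\gamma_jN_j\mathbf 1\{|N_j|>b_i\},$$

and define $\gamma_{j+1}$ by (4). These corrections are centered and independent of the earlier ones, so all $d_j$ are orthogonal.

By the choice of $\bar b$ we have $\gamma_{J+i+1}b_{i+1}\le\gamma_{J+i}b_i/2$. Also $\gamma_{J+1}\le\delta$. Consequently, whenever $|N_k|\le\ln n$,

$$\sum_{t\le k}\gamma_tN_t-\sum_{j<k}d_j\le E[G-Y\mid\mathcal F_{\tau_J}]+2b_1\delta . \tag{5}$$

Let $C_0:=2e^{\bar b}+1$.

ALGORITHM 1 (INCREMENTAL METHOD).

Input: $v$, $Av$, a target $Y$, a tolerance $\delta$

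1. $p_0:=v$; $g_0:=Av$; draw independent copies $\omega_1,\dots,\omega_m$ of $\omega$;
2. **for** $j=0,\dots,k-1$ **do**
3. &emsp;$D_j:=$ the vector with entries $d_j(g_{0,i},\dots,g_{j,i};\omega_i)/\gamma_{j+1}$;
4. &emsp;$q_j:=(I-Q_j)D_j$, normalized; COMPUTE $A^Tq_j$;
5. &emsp;$p_{j+1}:=-(I-P_j)A^Tq_j$, normalized; COMPUTE $Ap_{j+1}$;
6. &emsp;form $g_{j+1}$ by (2);
7. **endfor**

Output: $\hat x:=(1+C_0\delta)^{-1}\sum_{t\le k}\gamma_tp_t$.

THEOREM 2.1 (Complexity and Correctness of ALGORITHM 1). *Let $Y$ be a target and $n^{-0.07}\le\delta\le\delta_0$.*

1. *The algorithm uses at most $J+\log^*n$ rounds, and $v^T\hat x\ge z_Y-C\delta$.*
2. *Whp $s(\hat x)\ge S/(1+C_0\delta)$, where the entries of $S$ are independent copies of $E[Y-G+1\mid\mathcal F_{\tau_J}]\ge0$. In particular, $\hat x$ is feasible.*

*Proof.* *Part 1* is immediate.

*Part 2:* By Lemma 2.3, the rows $(g_{0,i},\dots,g_{k,i};\omega_i)$ are independent copies of $(N_0,\dots,N_k;\omega)$. We have $k\le Cn^{0.07}$.

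The entries of all $D_j$ are sub-Gaussian with a constant $\Lambda\le Cn^{0.105}$. In the main stage this holds because $\gamma_{j+1}^2\ge c\tau_J^{3/2}$ and $\tau_J\ge\delta^2/(4\alpha)$. In the repair stage it holds because $b_i\le\ln\ln n$ for $i\le K$.

Orthogonality and (4) give $E[D_i^TD_j]=n$ for $i=j$, and $0$ otherwise. Put

$$\rho:=Ck\Lambda^2n^{-1/2}\ln n=o(1).$$

By Bernstein's inequality, whp every $D_i^TD_j/n$ is within $\rho/k$ of its mean, and $\|D_j\|_\infty\le\Lambda\ln n$. The normal equations then give $Q_jD_j=\sum_{i<j}a_iD_i$ with $\sum|a_i|\le2\rho$. They also give $\|(I-Q_j)D_j\|=\sqrt n\,(1+O(\rho))$. Hence

$$\|\sqrt n\,q_j-D_j\|_\infty\le C\rho\Lambda\ln n .$$

By line 5, $(I-P_j)h_j=-\chi_jp_{j+1}$, where $\chi_j^2$ is chi-square with $n-j-1$ degrees of freedom. So (3) reduces to

$$Ap_{j+1}=g_{j+1}-Q_{j+1}g_{j+1}-\chi_jq_j .$$

Whp $\chi_j=\sqrt n\,(1+O(\rho))$, and $|q_i^Tg_t|\le\ln n$ for all $i<t$. The latter gives $\|Q_tg_t\|_\infty\le Ck\Lambda n^{-1/2}\ln^2n$. Therefore

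$$\|Ap_{j+1}-g_{j+1}+D_j\|_\infty\le C\rho\Lambda\ln n .$$

Since $\sum\gamma_t\le C\sqrt k$, each entry of $A\sum\gamma_tp_t$ differs from the corresponding copy of the left side of (5) by at most

$$Ck^{3/2}\Lambda^3n^{-1/2}\ln^2n\le Cn^{-0.08}\ln^2n\le\delta .$$

Whp $\|g_k\|_\infty\le\ln n$. So (5) yields $A\sum\gamma_tp_t\le(1+C_0\delta)e-S$. ∎

### 2.3. The Number of Rounds

#### 2.3.1. Buying Progress at One Scale

With the target $Y_0$, the numbers $\tau_j$ decrease only like $j^{-2}$. We speed this up by giving some slack to constraints that are barely active.

LEMMA 2.4. *There is a constant $C_1\ge2$ with the following property. Let $C_1r\le\lambda\le1$, with $r>0$ small. Put $R:=G(r^2)$, $\chi:=\mathbf 1\{1+\lambda\le R\le1+2\lambda\}$ and*

$$Y:=Y_0+\chi\,(R-G)_+ .$$

*Then $EY^2\le EY_0^2+Cr\lambda^2$, and for $0\le\tau\le\tau_{max}$,*

$$V_Y(\tau)\le\tau-c\tau^{3/2}-c\lambda\min\{\tau,r^2\}.$$

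*Proof.* We have $c\lambda\le E\chi\le C\lambda$. Where $Y\ne Y_0$ we have $Y_0\le2\lambda$. So $E(Y^2-Y_0^2)\le E\chi\cdot(4\lambda r+r^2)$, which gives the first claim.

*Case 1: $\tau\le r^2$.* Here $R$ is $\mathcal F_\tau$-measurable. As a function of $G$, the variable $Y$ has derivative $\mathbf 1\{G>1\}-\chi\mathbf 1\{G<R\}$. The Gaussian Poincaré inequality gives

$$V_Y(\tau)\le\alpha\tau\big[P(G>1)-P(\chi=1,\,1<G<R)+P(\chi=1,\,G<1)\big].$$

Given $R$ with $\chi=1$, we have $P(G<R)=1/2$ and $P(G<1)\le\Phi(-2)<1/8$. Thus $V_Y(\tau)\le\tau-\alpha\tau E\chi/4\le\tau-c\lambda\tau$. This suffices, because $\lambda\ge\sqrt\tau$.

*Case 2: $\tau>r^2$.* We have $E[Y\mid\mathcal F_{r^2}]=y(R)+r\chi/\sqrt{2\pi}$, where $y(R)=E[Y_0\mid R]$ is 1-Lipschitz. Let $R,R'$ be conditionally independent copies given $\mathcal F_\tau$. Their difference has variance at most $2\tau$. It is independent of their midpoint, which has a bounded density. So, given $R-R'$, the two values of $\chi$ differ with probability at most $C|R-R'|$. It follows that

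$$E\operatorname{Cov}(y(R),\chi\mid\mathcal F_\tau)\le C\tau,\qquad E\operatorname{Var}(\chi\mid\mathcal F_\tau)\le C\sqrt\tau .$$

Now split the variance at $\mathcal F_{r^2}$, and use Case 1 and Lemma 2.1:

$$V_Y(\tau)\le V_Y(r^2)+V(\tau)-V(r^2)+Cr\tau\le\tau-c\lambda r^2-c(\tau^{3/2}-r^3)+Cr\tau .$$

Finally, $Cr\tau\le\frac c2\tau^{3/2}+C'r^3$. For large $C_1$, the terms in $r^3$ are absorbed by half of $c\lambda r^2$. ∎

#### 2.3.2. Combining the Scales

THEOREM 2.2. *Let $n^{-1/15}\le\varepsilon\le\varepsilon_0$. With a suitable target,* ALGORITHM 1 *finds an $\varepsilon$-solution whp in at most $\log^*n+C\varepsilon^{-1/3}$ rounds. Moreover, whp $|v^Tx_{opt}-z_*|\le n^{-1/15}$.*

*Proof.* Let $\eta$ be a small constant multiple of $\varepsilon^{1/3}$. For $\ell\ge0$ put

$$r_\ell:=\eta\,16^{-\ell},\qquad\lambda_\ell:=C_1\eta\,4^\ell,\qquad w_\ell:=2^{-\ell}/(8\sqrt\alpha).$$

Let $L$ be the last index with $\lambda_L\le1$. Let $Y^{(\ell)}$ be the variable of Lemma 2.4 for $(r_\ell,\lambda_\ell)$, and define

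$$Y:=\Big(1-\sum_{\ell\le L}w_\ell\Big)Y_0+\sum_{\ell\le L}w_\ell Y^{(\ell)} .$$

Then $Y\ge G-1$, and $Y$ is sub-Gaussian with constant $C$. Since $r_\ell\lambda_\ell^2=C_1^2\eta^3$, convexity gives $z_Y^2\ge z_*^2-C\eta^3$. It also gives

$$V_Y(\tau)\le\tau-c\tau^{3/2}-c\eta\sum_{\ell\le L}2^\ell\min\{\tau,r_\ell^2\}. \tag{6}$$

The map $Y\mapsto V_Y(\tau)^{1/2}$ is a seminorm, and $\sum w_\ell\le1/(4\sqrt\alpha)$. Therefore

$$V_Y(\tau)^{1/2}\ge\tfrac34\sqrt{\tau/\alpha}-\tfrac14\sqrt{\tau/\alpha}.$$

So $Y$ is a target.

By (6), the sequence $\tau_j$ falls below $r_0^2=\eta^2$ within $C/\eta$ steps. For $\ell\le L$, it then passes from $r_\ell^2$ to $r_{\ell+1}^2$ within $C/(\eta2^\ell)$ steps. Moreover $r_{L+1}\le C_1^2\eta^3$. With $\delta:=C_1^2\eta^3\ge n^{-0.07}$ we obtain $J\le C/\eta$.

By Theorem 2.1, the output is whp feasible with value at least $z_*-C\eta^3\ge z_*-\varepsilon/2$. By Lemma 2.2, $v^Tx_{opt}\le z_*+C\xi$. This proves the first claim, and the choice $\varepsilon=n^{-1/15}$ gives the second. ∎

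*Remark 2.1.* The upper bound also holds, with $\varepsilon$ as a relative error, for rows uniform on the unit sphere, which is the model of [12]. Multiply the rows by independent $\chi_n$-distributed numbers. This gives a Gaussian matrix whose products can be simulated. Whp the original feasible region lies between the multiples $(1\pm\xi)\sqrt n$ of the Gaussian one.

## 3. LOWER BOUNDS FOR ALL METHODS AND FOR THE BARRIER METHOD

### 3.1. The Geometry of an Arbitrary Run

Consider any method with $k\le n^{1/10}$ rounds, written as in Section 2.1.3. Let $\mathcal C\subset\mathbb R^{k+1}$ be a fixed set of at most $\exp(n^{0.11})$ vectors of norm at most $C$. For $\gamma\in\mathcal C$ define

$$x:=\sum_t\gamma_tp_t,\qquad T:=\|x\|^2,\qquad r_j^2:=\sum_{t>j}\gamma_t^2,$$

$$X_j:=\sum_{t\le j}\gamma_tg_t,\qquad Z:=X_k,\qquad u:=Z-Ax .$$

Thus $v^Tx=\gamma_0$ and $r_k=0$. The number $r_j$ is the distance from $x$ to the span of $p_0,\dots,p_j$. Inside expectations, $(X,Z)$ denotes one coordinate of $(X_j,Z)$, so that $Z=X+r_jN$ with $N$ independent of $X$.

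We may assume that a feasible output $x$ with $v^Tx\ge z_*/2$ has this form. One extra round puts $x$ into the span of the $p_t$, and Lemma 2.2 bounds its norm. Now round the coefficients of $(1-1/n)x$ to multiples of $n^{-3}$. This changes the objective by $O(1/n)$, and the new slack is at least $(1-1/n)s(x)$. The resulting lattice points form an admissible set $\mathcal C$.

LEMMA 3.1. *Whp the following holds for all $\gamma\in\mathcal C$ and all $j$. In parts 2 and 3, a bounded number of functions is prescribed for each pair $(\gamma,j)$.*

1. $\|(I-Q_j)u\|\le(1+\xi)\sqrt n\,r_j$.
2. *If $|f(X,Z)|\le C(1+X^2+Z^2)$, then $\big|\sum_if(X_{j,i},Z_i)-mEf\big|\le n\xi$.*
3. *Suppose that, given $X$, the variable $\psi(X,Z)$ is centered and sub-Gaussian with constant $C$. Then the vector $\psi$ with entries $\psi(X_{j,i},Z_i)$ satisfies $\|Q_{j+1}\psi\|\le\sqrt n\,\xi$. Also $\big|\sum_{i\in B}\psi_i\big|\le n\xi$ for a set $B$ that the method names after round $j$.*

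*Proof.* *Part 1:* By (3), $u$ lies in the span of the $q_i$, and

$$q_i^Tu=\sum_{t>i}\gamma_t\,(q_i^Tg_t-h_i^Tp_t).$$

Put $x':=\sum_{t>j}\gamma_tp_t$. For $i\ge j$ this becomes

$$q_i^Tu=-h_i^Tx'+\sum_{t>j}R_{it}\gamma_t ,$$

where $R_{it}=q_i^Tg_t$ for $t>i$, and $R_{it}=h_i^Tp_t$ for $t\le i$. By Lemma 2.3 every $R_{it}$ is standard normal, so whp $\|R\|\le(k+1)\ln n$. The matrix with rows $h_i^T$ is standard Gaussian, so whp its norm is at most $\sqrt n+\sqrt k+\ln n$. Since $\|x'\|=r_j$, the claim follows.

*Part 2:* For fixed $\gamma$, the summands are independent and subexponential. Bernstein's inequality bounds the failure probability by $2e^{-cn^{1/3}}$. Now take a union bound.

*Part 3:* Fix $\gamma$ and condition on everything before $g_{j+1}$. This determines $X_j$, $B$ and $q_0,\dots,q_j$. The entries of $\psi$ are then independent and centered. So for a determined unit vector $q$ we have $|q^T\psi|\le n^{1/10}$, except with probability $2e^{-cn^{1/5}}$. Apply this to $q_0,\dots,q_j$ and to the normalized indicator of $B$, and take a union bound. ∎

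Part 1 with $j=0$ gives $\|u\|\le C\sqrt n$. For $\psi$ as in part 3 we have

$$\|(I-Q_{j+1})u\|^2\ge2\psi^T(I-Q_{j+1})u-\|\psi\|^2 .$$

Together with parts 1 and 3, this gives our basic inequality:

$$r_{j+1}^2\ge\frac{2\psi^Tu-\|\psi\|^2}{n}-C\xi . \tag{7}$$

### 3.2. The Reduction in a Single Round

To cover the barrier method as well, we introduce a parameter $\nu\in[0,1]$ and put

$$M_\nu(z):=\min_{w>z}\,\big(w^2-2\nu\ln(w-z)\big),\qquad f_\nu(z):=\tfrac12\big(z+\sqrt{z^2+4\nu}\big).$$

For $\nu=0$ the logarithm is dropped and $w=z$ is allowed, so that $M_0(z)=z_+^2$. The minimum is attained at $w=f_\nu(z)$. We have

$$M_\nu'=2f_\nu,\qquad f_\nu'(z)+f_\nu'(-z)=1,\qquad f_\nu(z)\le z_++\sqrt\nu,\qquad|M_\nu(z)|\le C(1+z^2).$$

The slack of $x$ is $s=u-(Z-e)$. For feasible $x$ (strictly feasible if $\nu>0$) define the *excess*

$$\Delta_\nu:=\frac1n\sum_i\big(u_i^2-2\nu\ln s_i-M_\nu(Z_i-1)\big)\ge0 .$$

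Put $F_\nu(T):=T-\alpha EM_\nu(\sqrt TN-1)$, so that $F_0=F$. Since $r_0^2=T-\gamma_0^2$, Lemma 3.1 gives

$$\Delta_\nu\le F_\nu(T)-\gamma_0^2-\frac{2\nu}n\sum_i\ln s_i+C\xi . \tag{8}$$

LEMMA 3.2. *Fix $\nu\in[0,1]$ and $\delta$ with $n^{-1/4}\le\delta\le\delta_0$. Whp the following holds for all $j<k$ and every $\gamma\in\mathcal C$ for which $x$ is feasible (strictly if $\nu>0$) and $\gamma_0\ge z_*-\delta$.*

1. $|T-T_*|\le C\sqrt\delta$, $\ \Delta_0\le C\delta$, *and* $\|s-(e-Z)_+\|^2\le C\delta n$.
2. $r_0^2\ge T_*-z_*^2-C\sqrt\delta$, *and* $r_{j+1}^2\ge V(r_j^2)-C\sqrt\delta$.
3. $r_{j+1}^2\ge r_j^2-Cr_j^2\,(r_j+\sqrt\nu+\sqrt\delta)-\Delta_\nu-C\xi$.
4. *For a constant $C_2\ge1$: if $C_2/r_j^2\le\ln n$, then $r_{j+1}^2\ge\exp(-C_2/r_j^2)$.*

*Proof.* We write $r=r_j$. The variance of $X$ is at least $\gamma_0^2$, so $X$ has a bounded density.

*Part 1:* The first bound follows from Lemma 2.2, and the second from (8). The vector $y:=(Z-e)_+$ is the projection of $0$ onto the convex set $\{w\ge Z-e\}$, which contains $u$. Hence

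$$\|u-y\|^2\le\|u\|^2-\|y\|^2=n\Delta_0 .$$

Finally, $s-(e-Z)_+=u-y$.

*Part 2:* The bound on $r_0$ follows from part 1 and Lemma 2.2. Take $\psi=(Z-1)_+-E[(Z-1)_+\mid X]$. By Lemma 3.1 and part 3 of Lemma 2.1, both $\psi^Ty/n$ and $\|\psi\|^2/n$ equal $V(r^2)+O(\sqrt\delta)$. By part 1, $|\psi^T(u-y)|\le Cn\sqrt\delta$. Now apply (7).

*Part 3:* Take $\psi=(Z-X)\mathbf 1\{X>1\}$, and write $z_i=Z_i-1$. The definition of $M_\nu$, applied with $w=u_i+\psi_i$, gives

$$(u_i+\psi_i)^2-2\nu\ln s_i\ge M_\nu(z_i+\psi_i).$$

Summing over $i$ yields

$$2\psi^Tu\ge\sum_i\big(M_\nu(z_i+\psi_i)-M_\nu(z_i)-\psi_i^2\big)-n\Delta_\nu .$$

With (7) and Lemma 3.1 we obtain

$$r_{j+1}^2\ge\alpha E\Big[\mathbf 1\{X>1\}\big(M_\nu(X-1+2rN)-M_\nu(X-1+rN)-2r^2\big)\Big]-\Delta_\nu-C\xi .$$

Since $M_\nu''=2f_\nu'$, the heat equation gives, for every real $a$,

$$E\big[M_\nu(a+2rN)-M_\nu(a+rN)\big]=3r^2-\int_{r^2}^{4r^2}Ef_\nu'(-a-\sqrt t\,N)\,dt .$$

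Moreover,

$$\int_0^\infty Ef_\nu'(-a-\sqrt t\,N)\,da=Ef_\nu(-\sqrt t\,N)\le\sqrt t+\sqrt\nu .$$

Hence the first term in the bound for $r_{j+1}^2$ is at least $\alpha P(X>1)\,r^2-Cr^2(r+\sqrt\nu)$. It remains to note that

$$\alpha P(X>1)=\alpha\Phi\big(-(T-r^2)^{-1/2}\big)\ge1-C(\sqrt\delta+r^2).$$

*Part 4:* Put $b:=e-X_j+Q_{j+1}u$. By Lemma 3.1, $\|b\|\le C_3\sqrt m$ for a constant $C_3$. Feasibility says that

$$Z-X_j\le b+(I-Q_{j+1})u .$$

Let $\mathcal I:=\{i:Z_i-X_{j,i}>2C_3\}$ and $p:=\Phi(-2C_3/r)$. Since $r$ is bounded, we can choose $C_2$ so large that

$$p\ge\exp\big(-C_2/(4r^2)\big)\ge n^{-1/4}.$$

Then $|\mathcal I|=pm(1+o(1))$.

Apply Lemma 3.1 to $\psi=\mathbf 1\{Z-X>2C_3\}-p$ and to $f=(1-X)\psi$. This gives $|\psi^Tb|\le Cn\xi$, and so

$$\sum_{i\in\mathcal I}b_i\le p\,e^Tb+Cn\xi\le C_3pm+Cn\xi .$$

Summing the feasibility condition over $\mathcal I$ yields

$$2C_3|\mathcal I|\le C_3pm+Cn\xi+2\sqrt{n|\mathcal I|}\;r_{j+1}.$$

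Thus $r_{j+1}^2\ge cp$, which proves the claim for large $C_2$. ∎

### 3.3. The Number of Rounds of an Arbitrary Method

LEMMA 3.3. *In the situation of Lemma 3.2, suppose that $\sqrt\nu+\sqrt\delta\le C\eta$ and $\Delta_\nu+\xi\le C\eta^3$ for a sufficiently small $\eta$. Then $k\ge\log^*n+c/\eta$.*

*Proof.* As long as $r_j\ge\eta$, part 3 of Lemma 3.2 gives $r_{j+1}^2\ge r_j^2(1-Cr_j)$. If also $Cr_j\le1/2$, this implies $1/r_{j+1}\le1/r_j+C$. If instead $Cr_j>1/2$, then part 2 and $V(\tau)\ge\tau/\alpha$ give $r_{j+1}\ge c$. Also $r_0\ge c$. So by induction $r_j\ge\eta$ up to an index $j_1\ge c/\eta$, and in particular $j_1<k$.

Now put $t_j:=2\max\{C_2/r_j^2,\ \ln(2C_2)\}$. By part 4, $t_{j+1}\le e^{t_j}$ as long as $C_2/r_j^2\le\ln n$. This condition fails at the latest for $j=k$, where $r_k=0$. Therefore

$$\log^*(\ln n)\le k-j_1+\log^*t_{j_1}.$$

Since $t_{j_1}\le C/\eta^2$, the claim follows for small $\eta$. ∎

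THEOREM 3.1. *Let $n^{-1/15}\le\varepsilon\le\varepsilon_0$. Every method with at most $\log^*n+c\varepsilon^{-1/3}$ rounds finds an $\varepsilon$-solution only with probability $O(n^{-2})$.*

*Proof.* By Theorem 2.2, whp an $\varepsilon$-solution has value at least $z_*-2\varepsilon$. Add one round and pass to a lattice point as in Section 3.1. Then Lemma 3.2 applies with $\nu=0$ and $\delta=3\varepsilon$, and it gives $\Delta_0\le C\varepsilon$. Lemma 3.3 with $\eta=\varepsilon^{1/3}$ contradicts the assumed number of rounds if $c$ is small. ∎

### 3.4. The Number of Rounds of the Barrier Method

Let

$$\phi(x,\mu):=-\frac{v^Tx}{\mu}-\sum_i\ln s_i(x).$$

Its minimizer $x(\mu)$ is the point of the central path with duality gap $m\mu$. The barrier method of [12] maintains a Newton decrement of at most $1/2$. This implies $\phi(x,\mu)\le\phi(x(\mu),\mu)+1$ [18, Section 4.1]. The next theorem covers a much larger neighbourhood.

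THEOREM 3.2. *Let $n^{-1/40}\le\varepsilon\le\varepsilon_0$ and $\mu=\varepsilon/m$. Every method with at most $\log^*n+c\varepsilon^{-1/2}$ rounds finds a strictly feasible point with*

$$\phi(x,\mu)\le\phi(x(\mu),\mu)+m\sqrt\varepsilon \tag{9}$$

*only with probability $O(n^{-2})$.*

*Proof.* Put $\nu:=z_*\varepsilon/\alpha$ and

$$\Psi(x):=-2z_*\mu\,\phi(x,\mu)=2z_*v^Tx+\frac{2\nu}n\sum_i\ln s_i(x).$$

*Step 1: A point satisfying (9) is a $4\varepsilon$-solution.* Let $\sigma$ be the mean of the ratios $s_i(x)/s_i(x(\mu))$. The optimality condition for $x(\mu)$ gives $v^T(x(\mu)-x)=\varepsilon(\sigma-1)$. By Jensen's inequality, (9) implies $\sigma-1-\ln\sigma\le1$. So $\sigma\le4$.

*Step 2: A lower bound on $\max\Psi$.* The function $f_\nu'(z)-\mathbf 1\{z>0\}$ is odd, and its absolute value is at most $\min\{1/2,\nu/z^2\}$. We integrate it against a Gaussian density, pairing $z$ with $-z$. Since $F_\nu'(T)=1-\alpha Ef_\nu'(\sqrt TN-1)$, this gives, for $T$ near $T_*$,

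$$|F_\nu'(T)-F'(T)|\le C\nu\ln(1/\nu). \tag{10}$$

We claim that $Y:=f_\nu(G-1)$ is a target. First, $0\le f_\nu(z)^2-z_+^2\le2\nu$, so $|z_Y-z_*|\le C\nu$. Next, consider $\varphi$ in (1). By (10), $|\alpha E\varphi-1|\le C\nu\ln(1/\nu)$, which gives $V_Y'\ge1/(4\alpha)$.

As a function of $G(\tau)-1$, the variable $\varphi$ equals $1/2$ at zero. Its Lipschitz constant is at most $C/\max\{\sqrt\tau,\sqrt\nu\}$. Hence $E[\varphi(1-\varphi)]\ge c\max\{\sqrt\tau,\sqrt\nu\}$. For small $\nu$ we conclude that $V_Y'(\tau)\le1-c\sqrt\tau$, which proves the claim.

Now apply Theorem 2.1 with the tolerance $\nu^2$. Note that $Y-G+1=\nu/Y$. Each $\ln S_i$ lies between the corresponding copy of $E[\ln(\nu/Y)\mid\mathcal F_{\tau_J}]$ and $S_i$. So the variables $\nu\ln S_i$ are subexponential with a bounded constant, and their mean is at least $\nu E\ln(\nu/Y)$. Therefore whp

$$\max\Psi\ge2z_*z_Y+2\alpha\nu E\ln(\nu/Y)-C\nu^2\ge z_*^2+F_\nu(T_*)-C\nu^2 . \tag{11}$$

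The last step uses $2z_*z_Y=z_*^2+z_Y^2-(z_*-z_Y)^2$ and $F_\nu(T_*)=z_Y^2+2\alpha\nu E\ln(\nu/Y)$.

*Step 3: The excess.* Let $x$ satisfy (9), and pass to a lattice point as in Section 3.1. Then $\Psi(x)\ge\max\Psi-C\varepsilon^{3/2}$. By Step 1, Lemma 3.2 applies with $\delta=C\varepsilon$. Using $\gamma_0^2\ge2z_*\gamma_0-z_*^2$ in (8), and then (11), we get

$$\Delta_\nu\le F_\nu(T)+z_*^2-\Psi(x)+C\xi\le F_\nu(T)-F_\nu(T_*)+C\varepsilon^{3/2}.$$

By (10),

$$F_\nu(T)-F_\nu(T_*)\le C\nu\ln(1/\nu)\,|T-T_*|-c\,(T-T_*)^2\le C\nu^2\ln^2(1/\nu).$$

So $\Delta_\nu\le C\varepsilon^{3/2}$. Lemma 3.3 with $\eta=\sqrt\varepsilon$ completes the proof. ∎

## 4. TERMINATION: PREDICTING THE OPTIMAL BASIS

A termination procedure, such as the rounding procedure of [12], proposes a set of $n$ constraints as the optimal basis. We determine how good such a proposal can be after $k$ rounds.

For $0\le t<1$, let $N',N''$ be standard normal with correlation $\sqrt{1-t}$. Put

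$$\beta(t):=\alpha P(N'>\theta\ge N'')=\frac\alpha{2\pi}\int_0^{\arcsin\sqrt t}\exp\Big(-\frac{\theta^2}{1+\cos a}\Big)\,da . \tag{12}$$

The integral is obtained by differentiating the bivariate normal distribution function with respect to the correlation. It shows that $\beta$ is increasing and that $|\beta(t)-\beta(t')|\le C\sqrt{|t-t'|}$. Define

$$\tau_0:=T_*-z_*^2,\qquad\tau_{j+1}:=V(\tau_j),\qquad\beta_k:=\beta(\tau_k/T_*).$$

THEOREM 4.1. *Let $0\le k\le n^{1/100}$.*

1. *If a method with $k$ rounds outputs a set $B$ of $n$ constraints, then whp $|B_{opt}\setminus B|\ge n(\beta_k-Cn^{-1/90})$.*
2. *Run $k$ rounds of* ALGORITHM 1 *with the target $Y_0$ and the tolerance $n^{-1/15}$. Let $B$ index the $n$ largest entries of $\sum_{t\le k}\gamma_tg_t$. Then whp $|B_{opt}\setminus B|\le n(\beta_k+Cn^{-1/90})$.*
3. *We have $\beta_j\ge c/(j+1)$ for all $j$. For every $\alpha>2$, $\ \lim_{j\to\infty}j\beta_j=3/\sqrt2$.*

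*In particular, a method with at most $n^{1/100}$ rounds finds the optimal basis only with probability $O(n^{-2})$.*

*Proof.* Put $\delta:=n^{-1/15}$. We begin with part 3.

*Part 3:* Part 1 of Lemma 2.1 gives $\tau_j\ge c/(j+1)^2$ and $\tau_j\to0$. Part 2 of that lemma gives $\tau_{j+1}^{-1/2}-\tau_j^{-1/2}\to\kappa/3$. Hence

$$\sqrt{\tau_j/T_*}\sim\frac{3\sqrt\pi}{\alpha\Phi'(\theta)\,j}.$$

By (12), $\beta(t)\ge c\sqrt t$, and $\beta(t)\sim\alpha\Phi'(\theta)\sqrt{t/(2\pi)}$ as $t\to0$. The claims follow.

*Locating the optimal basis.* Suppose that a run of at most $n^{1/10}$ rounds yields a feasible $x$ as in Section 3.1, with $\gamma_0\ge z_*-C\delta$. By Lemma 2.2, the squared norms of $x$, of $x_{opt}$ and of their midpoint are all $T_*+O(\sqrt\delta)$. The parallelogram law gives $\|x-x_{opt}\|^2\le C\sqrt\delta$. With part 1 of Lemma 3.2 we obtain

$$\|s(x_{opt})-(e-Z)_+\|^2\le Cn\sqrt\delta .$$

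Let $H:=\{i:Z_i>1\}$. By Lemma 3.1, $|H|=n+O(n\sqrt\delta)$. An index in $B_{opt}\setminus H$ either has $1-\delta^{1/6}\le Z_i\le1$, or contributes at least $\delta^{1/3}$ to the squared norm above. There are $O(n\delta^{1/6})$ indices of each kind. Since $|B_{opt}|=n$, every set $B$ satisfies

$$|B_{opt}\setminus B|=n-|H\cap B|+O(n\delta^{1/6}). \tag{13}$$

Now take $j=k$ in the notation of Section 3.1, and let $a_0:=\theta\sqrt{T-r_k^2}$. Then $\alpha P(X>a_0)=1$. The correlation of $X$ and $Z$ is $\sqrt{1-r_k^2/T}$, and $\theta\sqrt T=1+O(\sqrt\delta)$. So

$$\alpha P(Z>1,\ X>a_0)=1-\beta(r_k^2/T)+O(\sqrt\delta). \tag{14}$$

*Part 1:* After the method has named $B$, let it continue by running the algorithm of Theorem 2.2 with accuracy $\delta$. Pass to a lattice point as in Section 3.1. The combined run has fewer than $n^{1/10}$ rounds, so (13) and (14) apply.

The function $V$ is increasing and 1-Lipschitz. So part 2 of Lemma 3.2 gives, by induction,

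$$r_k^2\ge\tau_k-C(k+1)\sqrt\delta . \tag{15}$$

Let $\pi(X):=P(Z>1\mid X)$, a nondecreasing function. Apply part 3 of Lemma 3.1 to $\psi=\mathbf 1\{Z>1\}-\pi(X)$, and then apply part 2 of that lemma:

$$\begin{aligned}|H\cap B|&\le\sum_{i\in B}\pi(X_{k,i})+n\xi\\&\le n\pi(a_0)+\sum_i\big(\pi(X_{k,i})-\pi(a_0)\big)_++n\xi\\&\le mP(Z>1,\ X>a_0)+2n\xi .\end{aligned}$$

Combining this with (13)–(15) gives

$$|B_{opt}\setminus B|\ge n\big(\beta_k-C\sqrt{k+1}\,\delta^{1/4}-C\delta^{1/6}\big).$$

Both error terms are $O(n^{-1/90})$.

*Part 2:* Let ALGORITHM 1 run to its end. This takes at most $C/\delta+\log^*n\le n^{1/10}$ rounds. We have $J>k$, because $\tau_k\ge c/(k+1)^2>\delta^2$. Let $\mathcal C$ consist of the single, deterministic coefficient vector of $\hat x$.

By Theorem 2.1, $\hat x$ is whp feasible with value at least $z_*-C\delta$. Its coefficients satisfy $r_k^2/T=\tau_k/T_*+O(\delta)$. By Lemma 3.1, $B$ differs from $\{i:X_{k,i}>a_0\}$ in at most $n\xi$ indices. Therefore

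$$|H\cap B|\ge mP(Z>1,\ X>a_0)-2n\xi .$$

Now use (13) and (14). ∎

## 5. CONCLUDING REMARKS

For Gaussian programs of proportional dimensions, and in the stated ranges, we now have a benchmark against which different methods can be measured. The intrinsic cost of accuracy $\varepsilon$ is $\log^*n+\Theta(\varepsilon^{-1/3})$ rounds. The dimension enters only through $\log^*n$, and that term cannot be removed when exact feasibility is required. Following the central path costs a higher power of $1/\varepsilon$. Exact termination costs at least a power of $n$, even for a method that knows the distribution.

These results count products. They do not limit the number of Newton steps of a method that forms and factorizes its Newton matrices. ALGORITHM 1 is tuned to the distribution of the data, and it is not proposed as a general solver.

Several questions remain open. The lower bounds are proved only for Gaussian rows. For rows uniform on the sphere we have only the upper bound of Remark 2.1. We have not treated the case $m/n\to\infty$, and we have not proved an upper bound to match Theorem 3.2.

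Finally, the exponents $1/15$, $1/40$ and $1/100$ come from crude error estimates. We expect the cube-root law to persist down to $\varepsilon\approx n^{-3}$. At that accuracy it would call for about $n$ rounds, which suffice to read the whole matrix. This would identify the best way to terminate exactly, but the present argument does not reach that range.
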